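# Weakest Derivative Conditions for Isolated Locally Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strict local solution of a nonlinear program can be a limit of other local solutions. We determine when the derivatives of the data at the point exclude this, for finite-dimensional programs with a constraint $g(x)\in K$, where $K$ is closed and semialgebraic. For $C^\infty$ data, the derivatives up to a given order do so exactly when they force a growth condition and a constraint qualification that does not involve the objective. The qualification fails exactly when Robinson's example, a sequence of isolated feasible points, can be reproduced with the same derivatives. It is also the weakest derivative condition for a Hölder error bound. For every finite order the resulting test is semialgebraic, by a nonconstructive argument. For equality and inequality constraints, we give the test explicitly in order one and, for data of class $C^3$ or better, in order two.

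**Key Words.** Isolated local solutions, constraint qualifications, higher-order optimality conditions, error bounds, sufficiency of jets.

## 1. Introduction

We study the program

$$\min\ f(x),\qquad \text{s.t.}\quad x\in S=\{x\in\mathbb R^n: g(x)\in K\},\tag{1}$$

where $K\subset\mathbb R^p$ is closed and semialgebraic. The choice

$$K=\{0\}^q\times\mathbb R_-^{p-q}\tag{2}$$

gives equality and inequality constraints. Semidefinite, complementarity, and rank constraints are also covered.

A local solution $x_0$ is *isolated* if some neighborhood of it contains no other local solution. Isolated solutions are strict, but Robinson (Ref. 1) observed that the converse fails. A smooth version of his example, in the form used by Shapiro and Al-Khayyal (Ref. 2), is

$$\min\ x_1,\qquad \text{s.t.}\quad h(x_1)^2+x_2^2\le0,\quad -x_1\pm x_2\le0,\tag{3}$$

with $h(t)=e^{-1/t^2}\sin(1/t)$. The origin satisfies the first-order sufficient condition. Yet it is a limit of isolated feasible points, each of which is a local solution.

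The known remedies add a constraint qualification. Under the Mangasarian–Fromovitz qualification (MFCQ), isolation follows from a second-order condition holding for all multipliers (Ref. 1), from the first-order sufficient condition (Ref. 2), or from quadratic growth (Anitescu, Ref. 3). For reducible cones, see Ding, Sun, and Zhang (Ref. 4) and Chieu, Hien, Nghia, and Tuan (Ref. 5); the latter assume only metric subregularity. Drusvyatskiy and Ioffe (Ref. 6) treat quadratic growth for semialgebraic functions. These results give sufficient conditions, and they proceed by excluding nearby stationary points.

We ask for the weakest condition on the derivatives at $x_0$. Let $1\le k\le m\le\infty$. A *$C^m$ realization of order $k$* is a pair of $C^m$ mappings, defined near $x_0$, whose derivatives at $x_0$ up to order $k$ (including the values) are those of $(f,g)$. We say that the derivatives up to order $k$ *guarantee isolation in the class $C^m$* if $x_0$ is an isolated local solution for every such realization. Any valid test based on these derivatives implies this property.

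Theorems 2.1 and 2.2 characterize the property for $C^\infty$ data and every $k$. They show that, apart from a failure of growth, Robinson's example is the only obstruction. They also show that the weakest test of any finite order can be written with finitely many polynomial inequalities in the derivatives. Theorem 2.3 treats the case $m=k\ge2$. In Section 3 we compute the tests of orders one and two for the set (2). In order one, the theorem of Ref. 2 is the best possible, apart from a trivial case. In order two, MFCQ gives way to a much weaker condition, which covers programs whose stationary points are not isolated.

The point of view comes from the sufficiency of jets in singularity theory; see Kuo (Ref. 7), Bochnak and Łojasiewicz (Ref. 8), and, for smooth realizations, Bochnak and Kucharz (Ref. 9). Other borrowed tools are credited where they appear.

Throughout, $x_0=0\in S$ and $f(0)=0$. A quantity is *flat* in $r\downarrow0$ if it is $O(r^N)$ for every $N$. We use the Tarski–Seidenberg theorem, semialgebraic choice, and curve selection freely (Ref. 10). A semialgebraic function $\varphi(t)$ is smooth for small $t>0$ and has a Puiseux expansion. Hence, for positive constants $c,c'$,

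$$\varphi=O(t^N)\ \Rightarrow\ \varphi'=O(t^{N-1}),\qquad\quad \varphi\to0,\ \ \varphi\ge ct^s\ \Rightarrow\ \varphi'\ge c't^{s-1}.\tag{4}$$

The first implication also holds with $o$ in place of $O$.

## 2. Singular Jets and Conditions of Arbitrary Order

A *jet* is a triple $z=(a,b,C)$, identified with the quadratic mapping

$$z(v)=a+bv+\tfrac12C(v,v).$$

We put $\mathcal Jg(x)=(g(x),Dg(x),D^2g(x))$. A vector $\lambda$ and a symmetric bilinear form $X$ *support* $K$ at $a\in K$ if

$$\theta(y)=\langle\lambda,y-a\rangle+\tfrac12X(y-a,y-a)\le0,\qquad\text{for all } y\in K\text{ near }a.\tag{5}$$

**Definition 2.1.** A jet $(a,b,C)$ is *separated* if $a\in K$ and some pair $(\lambda,X)$ with $|\lambda|=1$ supports $K$ at $a$ and satisfies

$$\lambda^Tb=0,\qquad \langle\lambda,C(v,v)\rangle+X(bv,bv)>0\quad\text{for all }v\ne0.\tag{6}$$

Limits of separated jets are called *singular*. The set of singular jets is denoted by $\Sigma$, or by $\Sigma_n$ when the number of variables matters. The corresponding set for $K^+=\mathbb R_-\times K$ is denoted by $\Sigma^+$.

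**Remark 2.1.** The set $\Sigma$ is closed and semialgebraic, and restricting a singular jet to a subspace gives a singular jet. Lemma 3.1 describes $\Sigma$ for the set (2).

If $\mathcal Jg(\bar x)$ is separated, then $\theta\circ g$ has a strict local minimum, with value zero, at $\bar x$. Moreover, $\theta$ increases in the direction $\lambda$ near $a$. Thus, for $x$ near $\bar x$ and small $\eta\ge0$,

$$g(x)+\eta\lambda\in K\quad\Rightarrow\quad x=\bar x,\ \ \eta=0.\tag{7}$$

In particular, $\bar x$ is an isolated point of $S$.

Our constraint qualification requires that, for some integer $N$,

$$\operatorname{dist}(\mathcal Jg(x),\Sigma)\ge|x|^N,\qquad\text{for all }x\text{ near }0.\tag{Q}$$

We call $0$ a *minimum of finite order* if $f(x)\ge|x|^s$ on $S$ near $0$, for some integer $s\geq 1$.

**Theorem 2.1.** Let $g$ be of class $C^\infty$. Let $\tilde g$ range over the $C^\infty$ mappings with the same Taylor series at $0$, and put $\tilde S=\tilde g^{-1}(K)$. The following are equivalent.

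(a) Condition (Q) holds.

(b) For every $\tilde g$ and every $C^\infty$ objective, if $0$ is a minimum of finite order on $\tilde S$, then it is an isolated local solution.

(c) For no $\tilde g$ is $0$ the limit of a sequence of nonzero isolated points of $\tilde S$.

(d) For every $\tilde g$ there is an integer $M$ such that $\operatorname{dist}(x,\tilde S)^M\le\operatorname{dist}(\tilde g(x),K)$ near $0$.

The proof rests on four lemmas. The first follows from the theorem on sums of Crandall, Ishii, and Lions (Ref. 11, Theorem 3.2), which we use in the following form.

A *subjet* of $u$ at $y$ is a pair $(\lambda,X)$ such that

$$u(y+\xi)\ge u(y)+\langle\lambda,\xi\rangle+\tfrac12X(\xi,\xi)+o(|\xi|^2)$$

on the domain of $u$. A *limiting subjet* is a limit of subjets at points $y_l\to y$ with $u(y_l)\to u(y)$. Let $u_1,u_2$ be lower semicontinuous on closed subsets of $\mathbb R^p$. Suppose that $u_1(y)+u_2(y')+|y'-y|$ has a local minimum at a pair with $y\neq y'$, and put $\lambda=(y'-y)/|y'-y|$. Then $u_1$ has a limiting subjet $(\lambda,X)$ at $y$, and $u_2$ has a limiting subjet $(-\lambda,Y)$ at $y'$, such that

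$$X(\xi,\xi)+Y(\xi',\xi')\ge0\qquad\text{whenever }\xi-\xi'\in\mathbb R\lambda.\tag{8}$$

This is the matrix inequality of Ref. 11, restricted to the kernel of the Hessian of $|y'-y|$.

**Lemma 2.1.** Let $g$ be $C^2$ and $g(\bar x)\in K$. Suppose that there are a neighborhood $\Omega$ of $\bar x$ and vectors $e_j\to0$ with $(g(\Omega)+e_j)\cap K=\emptyset$. Then $\mathcal Jg(\bar x)\in\Sigma$.

In particular, if $\bar x$ is a local solution of a $C^2$ program (1), then the jet of $(f-f(\bar x),g)$ at $\bar x$ lies in $\Sigma^+$.

**Proof.** Take $\Omega$ to be a closed ball centered at $\bar x$, and let $\phi(x)=|x-\bar x|^4$. Fix a large $j$. Put $u_1=0$ on $K$, and define on $g(\Omega)+e_j$

$$u_2(y')=\min\{\phi(x):x\in\Omega,\ g(x)+e_j=y'\}.$$

The function $u_1(y)+u_2(y')+|y'-y|$ attains its minimum, which is at most $|e_j|$, at a pair with $y\ne y'$. Let $\lambda,X,Y$ be as above.

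Consider the subjets of $u_2$ that converge to $(-\lambda,Y)$, and points of $\Omega$ attaining the corresponding values of $u_2$. These points are interior to $\Omega$. We apply the first- and second-order necessary conditions to the inequality $\phi\ge u_2(g+e_j)$ at these points and pass to the limit. This gives a point $x$ with $g(x)+e_j=y'$ and $\phi(x)\le|e_j|$, at which

$$D\phi+\lambda^TDg=0,\qquad D^2\phi(v,v)+\langle\lambda,D^2g(v,v)\rangle\ge Y(Dg\,v,Dg\,v).$$

Put $b=Dg(x)+\lambda D\phi(x)$ and $C=D^2g(x)+\lambda D^2\phi(x)$. By (8), the jet $(y,b,C)$ satisfies (6) with a weak inequality.

Subtracting small multiples of the identity from the subjets of $u_1$ and normalizing, we obtain pairs $(\lambda_l,X_l)\to(\lambda,X)$, $|\lambda_l|=1$, that support $K$ at points $y_l\to y$. For suitable $\epsilon_l\downarrow0$, the jets

$$(y_l,\ b-\lambda_l\lambda_l^Tb,\ C+\epsilon_l\lambda_l\,\mathrm{Id})$$

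are separated. Hence $(y,b,C)\in\Sigma$. As $j\to\infty$, this jet tends to $\mathcal Jg(\bar x)$.

For the last assertion, use $K^+$ and $e_j=(1/j,0)$. □

The second lemma is the usual construction with bump functions (cf. Ref. 8). Write

$$\|(a,b,C)\|_x=|a|+|x|\,|b|+|x|^2|C|.$$

**Lemma 2.2.** Let $2\le k\le\infty$ and $0\ne x_j\to0$. Suppose that $\|z_j\|_{x_j}=o(|x_j|^k)$; for $k=\infty$, suppose that this quantity is flat. Then there is a $C^k$ mapping $h$, with zero derivatives up to order $k$ at $0$, such that $\mathcal Jh(x_j)=z_j$ along a subsequence.

**Proof.** We may assume that $r_j=|x_j|$ satisfies $r_{j+1}<r_j/4$. Let $\chi$ be smooth, equal to one for $|v|\le1/4$ and to zero for $|v|\ge1/2$. Put

$$h(x)=\sum_j\chi\big((x-x_j)/r_j\big)\,z_j(x-x_j).$$

The supports are disjoint. For finite $k$, the derivatives of order $l\le k$ of the $j$th term are $o(r_j^{k-l})$. For $k=\infty$ they are all flat. □

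The next lemma shows that the multiplier of the objective is small at nearby stationary points. Its use of a curve resembles the argument of Ref. 6.

**Lemma 2.3.** Let $f,g$ be $C^N$, where $N>s\ge1$ are integers. Let $0\neq x_j\to0$, $r_j=|x_j|$, and $f(x_j)\ge cr_j^s$ with $c>0$. Let $(\lambda_{0j},\lambda_j)$ be bounded, where $\lambda_j$ is the vector of a pair supporting $K$ at $y_j$. If

$$y_j-g(x_j)=o(r_j^N),\qquad \lambda_{0j}Df(x_j)+\lambda_j^TDg(x_j)=o(r_j^{N-1}),\tag{9}$$

then $\lambda_{0j}=o(r_j^{N-s})$.

**Proof.** We may replace $f,g$ by their Taylor polynomials of degree $N$, halving $c$. Suppose that $|\lambda_{0j}|\ge c'r_j^{N-s}$ along a subsequence, with $c'>0$. Bound the two errors in (9) by $\epsilon|x|^N$ and $\epsilon|x|^{N-1}$, and regard $\epsilon$ as a variable. All the conditions on $(x,y,\lambda_0,\lambda,\epsilon)$ are then semialgebraic. Curve selection gives a semialgebraic curve satisfying them, with $|x(t)|=t$ and $\epsilon(t)\to0$.

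Since $y(t)\in K$, inequality (5) yields $\langle\lambda,\dot y\rangle=0$. By (4),

$$\dot x=O(1),\qquad \dot y=Dg\,\dot x+o(t^{N-1}),\qquad Df\,\dot x\ge c''t^{s-1}.$$

Multiplying the second relation in (9) by $\dot x$ gives $\lambda_0Df\,\dot x=o(t^{N-1})$. This contradicts $|\lambda_0|\ge c't^{N-s}$. □

The fourth lemma removes the objective. If the constraints are nearly singular on the level sets of $f$, then they are nearly singular in the whole space.

**Lemma 2.4.** Let $f,g$ be $C^\infty$ and let $s\ge1$ be an integer. Suppose that, for every $N$, there are points $x\ne0$ arbitrarily near $0$ and linear isometries $E:\mathbb R^{n-1}\to\mathbb R^n$ with

$$f(x)\ge|x|^s,\qquad |Df(x)E|\le|x|^N,\qquad \operatorname{dist}(\mathcal Jg(x)\circ E,\Sigma_{n-1})\le|x|^N.$$

Then (Q) fails.

**Proof.** Fix $N>3s$, and let $\bar f,\bar g$ be the Taylor polynomials of degree $N+2$. A semialgebraic set of positive numbers that accumulates at $0$ contains an interval $(0,t_0)$. Semialgebraic choice therefore gives $x(t)$, $E(t)$, and separated jets $z_t$ in $n-1$ variables, with $|x(t)|=t$ and

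$$\bar f(x(t))\ge\tfrac12t^s,\qquad D\bar f(x(t))E(t)=O(t^N),\qquad \mathcal J\bar g(x(t))\circ E(t)-z_t=O(t^N).\tag{10}$$

We also choose semialgebraically the functions $\theta_t$ of (5), their unit vectors $\lambda_t$, and positive radii on which (5) holds. All these data are smooth for small $t>0$.

Put

$$\Psi(t,v)=x(t)+E(t)v,\qquad G(t,v)=z_t(v).$$

By (4) and (10), the distance from $\dot x(t)$ to the range of $E(t)$ is at least $ct^{s-1}$. So $\Psi$ is a local diffeomorphism at $(t,0)$, where

$$(D\Psi)^{-1}=O(t^{1-s}),\qquad D^2\Psi=O(t^{-1}).$$

Consequently $D^2(\Psi^{-1})=O(t^{2-3s})$ at $x(t)$. By (10) and (4), the jet of $G-\bar g\circ\Psi$ at $(t,0)$ is $O(t^{N-2})$. The chain rule gives

$$\mathcal J(G\circ\Psi^{-1})(x(t))-\mathcal Jg(x(t))=O(t^{N-3s}).\tag{11}$$

Now fix $t$. The polynomial $v\mapsto\theta_{t'}(G(t',v))$ depends continuously on $t'$. It has no constant or linear term, and its quadratic part is positive definite. Hence it is nonnegative for $(t',v)$ near $(t,0)$. Also, $\theta_{t'}$ increases in the direction $\lambda_t$ near $G(t,0)$. It follows that $G+\eta\lambda_t$ misses $K$ on a fixed neighborhood of $(t,0)$, for all small $\eta>0$.

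By Lemma 2.1, the first jet in (11) is singular. Since $N$ is arbitrary, (Q) fails. □

**Proof of Theorem 2.1.** If $g$ satisfies (Q), then so does every $\tilde g$, with a larger $N$. When deducing (b) and (d), we may therefore take $\tilde g=g$.

(a) ⇒ (b). Suppose that $0\ne x_j\to0$ are local solutions, with $f(x_j)\ge r_j^s$ and $r_j=|x_j|$. By Lemma 2.1, the jet of $(f-f(x_j),g)$ at $x_j$ lies within $r_j^j$ of a jet that is separated for $K^+$. Omitting the index $j$, write the components of the latter as $(a_0,b_0,C_0)$ and $(a,b,C)$, and its supporting pair as $((\lambda_0,\lambda),X)$.

Let $X'$ be the restriction of $X$ to $\{0\}\times\mathbb R^p$. Then $(\lambda,X')$ supports $K$ at $a$. Lemma 2.3 applies for every $N>s$, so $\lambda_0$ is flat in $r_j$ and $|\lambda|\to1$.

Choose an isometry $E$ with $b_0E=0$. For $v\neq0$ in its range, (6) becomes

$$\lambda^Tbv=0,\qquad \lambda_0C_0(v,v)+\langle\lambda,C(v,v)\rangle+X'(bv,bv)>0.$$

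Thus $(a,b,C+|\lambda|^{-2}\lambda\lambda_0C_0)\circ E$ is separated. Its distance from $\mathcal Jg(x_j)\circ E$ is flat, and so is $Df(x_j)E$. By Lemma 2.4, this contradicts (a).

(b) ⇒ (c). Take $f(x)=|x|^2$.

(a) ⇒ (d). Put $M=N+3$. Suppose that there are points $x$ arbitrarily near $0$ with $\operatorname{dist}(g(x),K)<d^M$, where $d=\operatorname{dist}(x,S)$. Let $\phi(y)=4d^{M-2}|y-x|^2$. On the ball $|y-x|\le d/2$, the function $\operatorname{dist}(g(y),K)+\phi(y)$ has an interior minimizer $\bar x$. We have $|\bar x|\ge d/2$, and $\delta=\operatorname{dist}(g(\bar x),K)$ lies in $(0,d^M)$.

Choose a unit vector $\lambda$ with $g(\bar x)-\delta\lambda\in K$, and put $\psi=\delta+\phi(\bar x)-\phi$. Near $\bar x$,

$$\delta/2<\psi(y)\le\operatorname{dist}(g(y),K).$$

Hence $g-\psi\lambda+\eta\lambda$ misses $K$ there for $0<\eta<\delta/2$. Lemma 2.1 applies to $g-\psi\lambda$ and gives

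$$\operatorname{dist}(\mathcal Jg(\bar x),\Sigma)=O(d^{M-2})=O(|\bar x|^{N+1}),$$

contrary to (Q).

(c) ⇒ (a) and (d) ⇒ (a). If (Q) fails, there are $0\neq x_j\to0$ and separated jets at flat distance from $\mathcal Jg(x_j)$. Lemma 2.2 gives a mapping $\tilde g$ with these jets along a subsequence. By (7), it violates (c).

Let (7) hold for $\tilde g$ on the ball of radius $\rho_j\le|x_j|/4$ about $x_j$, with vector $\lambda_j$. In the construction of Lemma 2.2, add $\eta_j\lambda_j$ to the $j$th jet, where $0<\eta_j\le\rho_j^j$ is small. The new mapping has residual at most $\rho_j^j$ at $x_j$, and no feasible point in that ball. It violates (d). □

**Remark 2.2.** If $K$ is convex, every singular jet has a unit normal $\lambda$ to $K$ at $a$ with $\lambda^Tb=0$. Robinson's constraint qualification therefore gives $\mathcal Jg(0)\notin\Sigma$, and hence (Q).

We can now describe the weakest test of each order. The growth condition that accompanies (Q) is

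$$\operatorname{dist}\big((f(x),g(x)),K^+\big)\ge|x|^N,\qquad\text{for all }x\text{ near }0.\tag{G}$$

**Theorem 2.2.** Let $1\le k\le\infty$.

(i) The derivatives up to order $k$ guarantee isolation in the class $C^\infty$ if and only if every $C^\infty$ realization of order $k$ satisfies (G) and (Q) for some $N$.

(ii) If the whole Taylor series guarantees isolation in the class $C^\infty$, then so do the derivatives up to some finite order.

(iii) For finite $k$ there is an integer $N\ge k$, depending only on $k,n,K$, such that the property in (i) holds if and only if every polynomial realization of order $k$ and degree at most $N+2$ satisfies (G) and (Q) with this $N$. In particular, the Taylor polynomials of order $k$ that guarantee isolation in the class $C^\infty$ form a semialgebraic set.

The main point is that one exponent serves for all realizations. We need two more lemmas. The first is the Artin–Lang theorem for power series (cf. Lassalle, Ref. 12), whose short proof we include. A nonzero series in $t$ is given the sign of its lowest coefficient.

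**Lemma 2.5.** Let $R\subset L$ be real closed fields, let $\varphi:R[[x_1,\dots,x_n]]\to L$ be an $R$-algebra homomorphism, and let $h_1,\dots,h_l$ be series. Then there is an arc $\gamma\in(tR[[t]])^n$ such that $h_i(\gamma)$ and $\varphi(h_i)$ have the same sign for every $i$.

**Proof.** We use induction on $n$, the case $n=0$ being trivial. A unit is its constant term times a square, so its sign is the same under $\varphi$ and along every arc. By a linear change of variables and Weierstrass preparation, we may thus assume that the $h_i$ are Weierstrass polynomials in $x_n$.

By Tarski's theorem, the existence of a value of $x_n$ giving the prescribed signs is decided by the signs of finitely many series in the other variables. Induction gives an arc in those variables, and then a suitable value $\xi$ in the real closed field of Puiseux series over $R$.

Along this arc, all roots of the $h_i$ have positive order. If $\xi$ does not, replace it by $\pm t^\epsilon$, with the sign of $\xi$ and a small rational $\epsilon>0$. No root is crossed. Finally, replace $t$ by a power of $t$ to clear denominators. □

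The second lemma uses ultraproducts in the manner of Becker, Denef, Lipshitz, and van den Dries (Ref. 13). It also uses Greenberg's theorem (Ref. 14): for a system $\Phi(\tau,y)=0$ of real polynomial equations and an integer $l$, there is an integer $\beta\ge l$ such that every solution modulo $\tau^\beta$ in $\mathbb R[[\tau]]$ agrees modulo $\tau^l$ with an exact solution.

**Lemma 2.6.** Let $Z$ be either $\Sigma$ or the set of jets with $a\in K^+$. Call a $C^\infty$ mapping $F$ *good* if

$$\operatorname{dist}(\mathcal JF(x),Z)\ge|x|^N\qquad\text{near }0\tag{12}$$

for some $N$. For each finite $k$ there is one $N$ for which (12) holds whenever all $C^\infty$ mappings that agree with $F$ up to order $k$ at $0$ are good.

**Proof.** Otherwise, for each $\nu$ there is a mapping $F_\nu$ that satisfies the hypothesis but violates (12) with $N=\nu$.

*Step 1: A limiting power series.* Let $\mathbb R^*$ be an ultrapower of $\mathbb R$ by a free ultrafilter on the indices $\nu$. It is real closed, and countably many first-order conditions can be satisfied in it whenever every finite subfamily can. The Taylor coefficients of the $F_\nu$ define a formal series $\hat F$ over $\mathbb R^*$.

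Let $Z'$ be the analogue of $Z$ in $n-1$ variables. Being closed, $Z$ and $Z'$ are finite unions of sets given by weak polynomial inequalities (Ref. 10, Theorem 2.7.2). Choose a countable real closed subfield $R\subset\mathbb R^*$ containing the coefficients of these polynomials and of $\hat F$.

Let a subscript $N$ denote truncation at degree $N$. There is $\xi\in(\mathbb R^*)^n$ such that $r=|\xi|$ is positive, is smaller than every positive element of $R$, and satisfies

$$\operatorname{dist}\big((\mathcal J\hat F)_N(\xi),Z\big)\le2r^N\qquad\text{for all }N\ge1.\tag{13}$$

Indeed, any finitely many of these conditions are met by choosing, for each $\nu$, a sufficiently small point at which $F_\nu$ violates (12).

Put

$$\mathcal V=\{y:|y|\le r^{-N}\text{ for some }N\},\qquad \mathfrak m=\{y:|y|\le r^{N}\text{ for all }N\}.$$

Then $\mathcal V$ is a convex valuation ring of $\mathbb R^*$, and $L=\mathcal V/\mathfrak m$ is a real closed field containing $R$. For $h\in R[[x]]$, choose $y$ with $|y-h_N(\xi)|\le r^N$ for all $N$; finitely many of these conditions are met by a high truncation. The class of $y$ is unique, and it defines an $R$-algebra homomorphism $\varphi:R[[x]]\to L$.

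Weak inequalities pass to the quotient. Hence (13) gives $\varphi(\mathcal J\hat F)\in Z$, while $\varphi(|x|^2)>0$. By Lemma 2.5, there is a nonzero arc $\gamma$ over $R$ with $\mathcal J\hat F(\gamma)\in Z$.

*Step 2: Reduction to finitely many series in one variable.* After permuting and reflecting the coordinates and reparametrizing, we may assume that $\gamma_1=t^e$ has the least order among the $\gamma_i$. Put $\tau=t^e$ and write

$$\gamma_i=\sum_{j=0}^{e-1}t^{e+j}u_{ij}(\tau),\qquad i\ge2.$$

Identify $\tau$ with $x_1$. Let $w_i\in R[[x_1]][x_i]$ be the characteristic polynomial of multiplication by $\gamma_i$ on the free $R[[\tau]]$-module $R[[t]]$. It is a Weierstrass polynomial, and it vanishes along $\gamma$.

Divide $\hat F$ successively by $w_2^{k+3},\dots,w_n^{k+3}$, and replace it by the remainder. This changes neither its terms of degree at most $k$ nor its jet along $\gamma$. We now have a finite sum

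$$\hat F=\sum_\alpha c_\alpha(x_1)\,x_2^{\alpha_2}\cdots x_n^{\alpha_n}.$$

Let $\mathcal J'$ denote the jet with respect to $x_2,\dots,x_n$ only. By restriction, $\mathcal J'\hat F(\gamma)\in Z'$. The entries of this jet are polynomials in $t$ and in the series $y(\tau)=(c_\alpha(\tau),u_{ij}(\tau))$. No derivatives of these series occur.

*Step 3: Return to real coefficients.* Evaluate the polynomials describing $Z'$ at $\mathcal J'\hat F(\gamma)$. Those that vanish give, in the basis $1,t,\dots,t^{e-1}$, a real polynomial system $\Phi(\tau,y)=0$. Choose $l>k$ larger than the orders of the others, and take $\beta$ from Greenberg's theorem.

The truncation of $y$ modulo $\tau^\beta$ has finitely many coefficients in $\mathbb R^*$. For almost all $\nu$, their representatives give a real solution modulo $\tau^\beta$. This solution reproduces the Taylor polynomial of order $k$ of $F_\nu$, as well as the orders and signs of the nonvanishing expressions. Fix such a $\nu$. Greenberg's theorem supplies an exact real solution with the same properties.

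By Borel's theorem, there are now a $C^\infty$ mapping $F$, agreeing with $F_\nu$ up to order $k$, and a $C^\infty$ curve $\gamma$, with $\gamma_1=t^e$ and $|\gamma|=O(t^e)$, such that the Taylor series of $\mathcal J'F(\gamma(t))$ lies in $Z'$. Its truncation at degree $N$ is within $t^N$ of $Z'$ over the field of Puiseux series, and hence for small real $t>0$. Therefore $\operatorname{dist}(\mathcal J'F(\gamma(t)),Z')$ is flat.

For the second choice of $Z$, this says that $F$ is not good. For $Z=\Sigma$, the same conclusion follows from Lemma 2.4 with $f(x)=x_1$ and $s=2$. Either way, we contradict the choice of $F_\nu$. □

**Proof of Theorem 2.2.** (i) Condition (G) makes $0$ a minimum of finite order. Under (Q), it is isolated by Theorem 2.1.

If a realization violates (Q) for every $N$, Theorem 2.1 gives another realization whose isolated feasible points accumulate at $0$. If a realization violates (G) for every $N$, Lemma 2.2 gives another one with feasible points $0\neq x_j\to0$ at which the objective is nonpositive. In neither case is $0$ an isolated local solution.

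(ii) If (G) and (Q) hold with exponent $N$, then they hold with exponent $N+1$ for all smooth realizations of order $N+2$.

(iii) Take $N\ge k$ large enough for both cases of Lemma 2.6. Necessity follows from that lemma and (i). For sufficiency, truncate a smooth realization at degree $N+2$ and use the observation made in (ii). The last assertion follows from the Tarski–Seidenberg theorem. □

The proof gives no value for $N$. If the data have only $k$ derivatives, no auxiliary exponent is needed, but the objective enters the second condition.

**Theorem 2.3.** Let $2\le k<\infty$, and let $\bar f,\bar g$ be the Taylor polynomials of degree $k$. Let $z(x)$ be the jet at $x$ of $(\bar f-\bar f(x),\bar g)$. The derivatives up to order $k$ guarantee isolation in the class $C^k$ if and only if, for some $c>0$ and all $x\ne0$ near $0$,

$$\operatorname{dist}\big((\bar f(x),\bar g(x)),K^+\big)\ge c|x|^k,\qquad \inf_{z\in\Sigma^+}\|z(x)-z\|_x\ge c|x|^k.\tag{14}$$

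**Proof.** Passing to a $C^k$ realization changes the left sides by $o(|x|^k)$. The first inequality then makes $0$ a strict local solution. By Lemma 2.1, the second excludes other local solutions nearby.

If the first inequality fails for every $c$, Lemma 2.2 gives a realization for which $0$ is not a strict local solution. If the second fails for every $c$, that lemma gives a realization $(\tilde f,\tilde g)$ and points $0\ne x_j\to0$ at which $(\tilde f-\bar f(x_j),\tilde g)$ has a separated jet. By (7), $x_j$ is an isolated point of $\{\tilde g\in K,\ \tilde f\le\bar f(x_j)\}$. It is therefore a local solution. □

## 3. First- and Second-Order Conditions

In this section $K$ is the set (2). We discard the inactive constraints, so that $g(0)=0$, and write

$$g_0=f,\qquad A_i=Dg_i(0),\qquad B_i=D^2g_i(0),\qquad \mathcal L=\{u:Dg(0)u\in K\}.$$

The singular jets are now described by an index condition of the kind found by Agrachev and by Arutyunov in the study of abnormal problems (Refs. 15, 16).

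**Lemma 3.1.** Let $a\in K$ and $I=\{i:a_i=0\}$. The jet $(a,b,C)$ is singular if and only if there are a nonzero $\lambda\in\mathbb R^I$, with $\lambda_i\ge0$ for $i>q$, and a subspace $V$ of codimension less than $|I|$, such that

$$\sum_{i\in I}\lambda_ib_i=0,\qquad b_i|_V=0\ \ (i\in I),\qquad \sum_{i\in I}\lambda_iC_i(v,v)\ge0\ \ (v\in V).\tag{15}$$

**Proof.** The jets so described form a closed set. Indeed, normalized multipliers and subspaces have convergent subsequences, and if an index joins $I$ in the limit, we intersect $V$ with the corresponding kernel.

For a separated jet, (5) shows that $\lambda$ is supported in $I$ and has the stated signs, and that $X(\xi,\xi)\le0$ when $\xi_I=0$. So (15) holds with $V=\bigcap_{i\in I}\ker b_i$. The codimension of $V$ is less than $|I|$, because the $b_i$ are dependent.

Conversely, assume (15), with $|\lambda|=1$. We make three arbitrarily small changes.

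First, perturb the unit vector $\lambda$ so that $\lambda_i>0$ for the inequalities in $I$, and replace $b$ by $b-\lambda\lambda^Tb$. Second, perturb the $b_i$, $i\in I$, within $V^\perp$ so that they span $V^\perp$ and still satisfy $\sum\lambda_ib_i=0$. This is possible since $\dim V^\perp<|I|$. Third, add a multiple of $\lambda\,\mathrm{Id}$ to $C$ so that $\sum\lambda_iC_i$ is positive definite on $V$.

For any $\rho>0$, the vector $\lambda$ and the form $X(\xi,\xi)=\rho\sum_{i\in I}\xi_i^2$ support $K$ at $a$. For large $\rho$, they satisfy (6). □

**Theorem 3.1.** Let $1\le m\le\infty$. The first derivatives guarantee isolation in the class $C^m$ if and only if $A_0u>0$ for all nonzero $u\in\mathcal L$, and either MFCQ holds or $\mathcal L=\{0\}$.

**Proof.** Under MFCQ, sufficiency is the result of Ref. 2. If $\mathcal L=\{0\}$, then $0$ is an isolated feasible point.

For necessity, consider the linear realization. Unless $A_0u>0$ on $\mathcal L\setminus\{0\}$, the origin is not a strict solution of it. Suppose that MFCQ fails and $0\ne u\in\mathcal L$. Then $\sum_{i\geq1}\lambda_iA_i=0$ for some $\lambda\ne0$ with $\lambda_i\ge0$ for $i>q$, and this $\lambda$ is supported on the constraints active at $u$. By Lemma 3.1, the jet at every point $tu$, $t>0$, is singular. So (Q) fails, and Theorem 2.2 applies. □

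For order two we use the standard sufficient condition in Fritz John form (e.g., Ben-Tal, Ref. 17). It requires that, for each nonzero $u\in\mathcal L$ with $A_0u\le0$, there be $\lambda_0,\dots,\lambda_p$, nonnegative for $i=0$ and for $i>q$, such that

$$\sum_{i=0}^p\lambda_iA_i=0,\qquad\sum_{i=0}^p\lambda_iB_i(u,u)>0.\tag{16}$$

Call a pair $(u,w)$ with $u\ne0$ a *feasible parabola* if the vector

$$(A_iu,\ A_iw+B_i(u,u))$$

is zero for $1\le i\le q$ and lexicographically nonpositive for $i>q$. Let $I(u,w)$ be the set of $i\ge1$ for which it is zero. By the Farkas lemma, (16) says that no feasible parabola remains when the constraint $f\le0$ is added.

For a given $u$ and an index set $I$, put

$$W_I=\{v:\ \text{there is }v'\text{ with }A_iv=0,\ \ A_iv'+B_i(u,v)=0\ \text{ for all }i\in I\}.$$

**Definition 3.1.** A feasible parabola, with $I=I(u,w)$, is *degenerate* if there are $\mu,\nu\in\mathbb R^I$ such that $\mu\ne0$, the pair $(\mu_i,\nu_i)$ is lexicographically nonnegative for $i>q$,

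$$\sum_{i\in I}\mu_iA_i=0,\qquad \sum_{i\in I}\big[\mu_iB_i(u,\cdot)+\nu_iA_i\big]=0,\tag{17}$$

and $\sum\mu_iB_i$ is positive semidefinite on a subspace $U\subset W_I$ whose codimension in $\mathbb R^n$ is less than $|I|$.

Equations of the form (17) are familiar from Avakov's 2-regularity (Ref. 18). Under MFCQ, the first of them already has no admissible solution.

**Theorem 3.2.** Let $3\le m\le\infty$. The derivatives up to order two guarantee isolation in the class $C^m$ if and only if condition (16) holds and no feasible parabola is degenerate.

**Proof.** We use three elementary facts.

First, if a finite system of linear equations and weak inequalities with a fixed matrix is solvable for a convergent sequence of right sides, then it is solvable for the limit.

Second, adding an index $l$ to $I$ lowers $\dim W_I$ by at most one. If $A_l$ is not in the span of the $A_i$, $i\in I$, then the second new equation can be met by adjusting $v'$. If it is in their span, then the first new equation is automatic and the second is one linear condition on $v$.

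Third, $u\in W_I$ for $I=I(u,w)$, and (17) gives

$$\sum_{i\in I}\mu_iB_i(u,v)=0\qquad\text{for all }v\in W_I.\tag{18}$$

*Sufficiency.* Consider a $C^3$ realization. Let $x_j=t_ju_j$ be feasible points, with $t_j\downarrow0$, $|u_j|=1$, $u_j\to u$, and a constant active set $I'$. Then $u\in\mathcal L$, and $A_iu=0$ for $i\in I'$. Whenever $i\ge1$ and $A_iu=0$, we have

$$A_i(2u_j/t_j)+B_i(u,u)\le o(1),$$

with equality for $i\in I'$. The first fact gives a feasible parabola $(u,w)$ with $I(u,w)\supset I'$. If $f(x_j)\le o(t_j^2)$, the index $0$ could be included in this argument, contrary to (16). Hence $f(x)\ge c|x|^2$ on $S$ near $0$.

Suppose now that the $x_j$ are local solutions. Apply Lemmas 2.1 and 3.1 to $K^+$. We obtain unit multipliers $\lambda^j$ and subspaces $V_j$ of codimension at most $|I'|$, satisfying (15) at $x_j$ for the indices $I'\cup\{0\}$. Lemma 2.3, with $N=3$ and $s=2$, gives $\lambda_0^j=o(t_j)$. Passing to a subsequence, let $\lambda^j\to(0,\mu)$ and $V_j\to V$. Then $|\mu|=1$, the form $\sum\mu_iB_i$ is positive semidefinite on $V$, and

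$$\sum_{i\in I'}\lambda_i^j\big[A_i+t_jB_i(u,\cdot)\big]=o(t_j).$$

The first equation in (17) follows. The numbers $(\lambda_i^j-\mu_i)/t_j$ satisfy the second up to $o(1)$, and they are nonnegative when $i>q$ and $\mu_i=0$. The first fact therefore supplies $\nu$. We extend $\mu$ and $\nu$ by zeros when $I'$ is enlarged.

For $v\in V$, take $v_j\in V_j$ with $v_j\to v$. Then

$$A_i(v_j/t_j)+B_i(u,v)=o(1),\qquad i\in I'\cup\{0\}.$$

Using the first fact again, we get $V\subset W_{I'\cup\{0\}}$.

Keep $u,\mu,\nu$ fixed, and consider all triples $(w,I,V)$ such that:

- $(u,w)$ is a feasible parabola and $I'\subset I\subset I(u,w)$;
- $V\subset W_{I\cup\{0\}}$ has codimension at most $|I|$ in $\mathbb R^n$;
- $\sum\mu_iB_i$ is positive semidefinite on $V$.

We have just found one such triple. Choose one with $|I|$ maximal. By the second fact, no feasible parabola with direction $u$ has an active set strictly containing $I$. In particular, $I=I(u,w)$.

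We claim that $u\notin V$. Otherwise, there is $w'$ with $A_iu=0$ and $A_iw'+B_i(u,u)=0$ for all $i\in I\cup\{0\}$. By (16), the pair $(u,w')$ is not feasible. Moving from $w$ toward $w'$, we reach a feasible parabola with a strictly larger active set, which is impossible.

Thus $U=V+\mathbb Ru\subset W_I$ has codimension less than $|I|$. By (18), $\sum\mu_iB_i$ is positive semidefinite on $U$. So $(u,w)$ is degenerate, a contradiction.

*Necessity.* We start from the quadratic Taylor polynomials. If (16) fails, there is a feasible parabola for the system including $f\le0$. Let $\gamma(t)=tu+\frac12t^2w$, and let $\sigma$ be a smooth function near $0$ with $\sigma(\gamma(t))=t$. For each index $i\geq0$ with $g_i(\gamma(t))=O(t^3)$, subtract $g_i\circ\gamma\circ\sigma$ from $g_i$. In this smooth realization, $\gamma(t)$ is feasible and has nonpositive objective value for small $t>0$. So $0$ is not a strict solution.

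Suppose next that $(u,w)$ is degenerate, with $|\mu|=1$. By (18), we may assume that $u\in U$. Let $H=u^\perp$ and $V=U\cap H$. Choose a linear map $T:H\to\mathbb R^n$ such that the functionals

$$M_iy=A_iTy+B_i(u,y),\qquad i\in I,$$

vanish on $V$. Introduce local coordinates $(t,y)\in\mathbb R\times H$ by

$$x=tu+\tfrac12t^2w+y+tTy.$$

In these coordinates, replace $g_i$, $i\in I$, by

$$A_iy+tM_iy+\tfrac12B_i(y,y)+\mu_i\,\frac{\kappa t|y|^2-t^2\sum_{l\in I}\nu_lM_ly}{1+t\langle\mu,\nu\rangle}.\tag{19}$$

This preserves the derivatives up to order two at the origin.

For small $t>0$, the point $(t,0)$ is feasible with active set $I$, and $\lambda=\mu+t\nu$ has admissible signs. By (17),

$$\sum_{i\in I}\lambda_i(A_i+tM_i)=t^2\sum_{i\in I}\nu_iM_i\qquad\text{on }H.$$

So the $\lambda$-combination of the gradients of (19) vanishes at $(t,0)$. On $\mathbb R\times V$, each of these gradients vanishes, and the $\lambda$-combination of the Hessians is

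$$\sum_{i\in I}(\mu_i+t\nu_i)B_i(v,v)+2\kappa t|v|^2.$$

This is nonnegative if $\kappa$ is large. By Lemma 3.1, the jet at $(t,0)$ is singular. Theorem 2.1, applied in these coordinates, gives a smooth realization whose isolated feasible points accumulate at $0$. □

**Remark 3.1.** The restriction $m\ge3$ is needed. The program

$$\min\ x_1^2+x_2,\qquad\text{s.t.}\quad -x_1\le0,\quad -x_2\le0,\quad -x_1x_2\le0$$

satisfies (16), and (17) has no admissible solution. Add to the last constraint the function that equals $x_1^{5/2}[2+\sin(10\log x_1)]$ for $x_1>0$ and zero otherwise. This gives a $C^2$ realization of order two. On the lower boundary of its feasible set, the objective is $x_1^2+x_1^{3/2}[2+\sin(10\log x_1)]$, whose local minimizers accumulate at zero. For $C^2$ data the weakest test is (14).

We close by comparing Theorem 3.2 with tests based on stationarity. In $\mathbb R^3$, consider

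$$\min\ |x|^2,\qquad\text{s.t.}\quad x_1x_2=0.$$

MFCQ, metric subregularity, and 2-regularity all fail at the origin. However, (16) holds. Degeneracy would require the Hessian of the single constraint to be semidefinite on all of $\mathbb R^3$, which it is not. Hence the origin is an isolated local solution for every $C^3$ realization of order two.

One such realization has the constraint $x_1x_2=h(x_3)$, with $h$ as in (3). Every point $(0,0,1/(j\pi))$ is a Karush–Kuhn–Tucker point of that program. Thus the weakest test for isolated solutions cannot be obtained by excluding nearby stationary points.
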